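# Network Spot-Checking Games: Short Proofs of NP-Hardness and of the Price of Spite Bound for Distance-Based Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spot-checking games (SC games) model the allocation of fare inspectors in a toll network. Borndörfer, Buwaya, Sagnol and Swarat proved two theorems about them, and we give a shorter proof of each, under the original hypotheses. The first states that a Stackelberg strategy is NP-hard to compute, even for a single profit-maximizing inspector and two routes per user. We derive it from the equality case of one inequality. The same construction gives strong NP-hardness, and excludes a fully polynomial-time approximation scheme unless P = NP. The second theorem bounds the price of spite for distance-based tolls, when every user can pay along a shortest path and uniform control is feasible. We derive it from one deviation of the users and one of the inspector, without a minimax theorem. Under the same hypotheses, and when fines have a positive weight in the inspector's payoff, we also determine the exact worst-case price of spite.

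**Keywords** Game Theory; Stackelberg Equilibrium; Nash Equilibrium; Price of Spite; NP-hardness; Inspection

## 1 Introduction

A toll operator can watch only a small part of a road network at any time, and drivers adapt their routes to the frequency of the controls. Motivated by the truck toll on German motorways, Borndörfer, Buwaya, Sagnol and Swarat [1] described this interaction as a *spot-checking game*. They showed that a Nash equilibrium can be found by linear programming. An inspector who is able to commit in advance would prefer a Stackelberg strategy, however.

The two theorems of [1] address this choice. By [1, Theorem 6.1], a Stackelberg strategy is NP-hard to compute, even for a single inspector who maximizes the sum of tolls and fines, with two routes per user. By [1, Theorem 6.7], the factor lost by playing a Nash strategy instead, called the *price of spite*, has an explicit bound under three assumptions describing a distance-based toll. Either may be regarded as the main theorem of that article, so we prove both. No result of [1] is used.

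The hardness proof of [1] starts from KNAPSACK. It scales the fines so that their total is at most $1/2$, treats the two implications separately, and removes the fines by rounding. In Section 4.1 we start from INDEPENDENT SET and arrange that no user yields more than twice the expected fine on his toll-free route. Summation gives a bound on the payoff, which is attained exactly at the independent sets of the prescribed size. This settles both implications at once, with no error term and with small integer data.

Hardness is also known in several neighbouring models. Conitzer and Sandholm [2] and Letchford, Conitzer and Munagala [7] treat Bayesian games, and Li, Conitzer and Korzhyk [8] treat Bayesian security games. De Nittis, Marchesi and Gatti [4] reduce CLIQUE to polymatrix games with two actions per follower. Like them, we encode a vertex set by the support of the leader's strategy, but their games are not pairwise zero-sum and have no routes. Closer to the application, Correa et al. [3] prove strong NP-hardness for a fare inspection model with nonlinear fines, by a reduction from directed multicut that does not limit the number of routes. Jalota, Ostrovsky and Pavone [6] prove NP-hardness for a model with separate locations, where the payoff grows linearly and then jumps, as it does in [1] and here. None of these results is stated for the restricted SC games of [1, Theorem 6.1].

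For the price of spite, Section 4.2 keeps the two estimates of [1] and shortens their derivation. The original goes through an argument by contradiction, the users' total loss as an auxiliary objective for the inspector, and Sion's minimax theorem. We test each best-response condition against one fixed deviation. This is a standard device in the study of the price of anarchy; see Roughgarden [9].

The appendices, which the main proofs do not need, answer two questions from the conclusion of [1]. Appendix A rules out the approximation scheme suggested there, unless P = NP. Appendix B decides when the bound on the price of spite is tight.

## 2 Preliminaries and Notation

A graph is *cubic* if every node has exactly three neighbours. Our main proofs use one result from the literature [5, Problem GT20]:

> Given a cubic graph $\Gamma$ with node set $N$ and an integer $1\le B\le |N|$, it is NP-complete to decide whether $\Gamma$ has an independent set of size $B$.

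In a *polymatrix game*, each pair of players plays a bimatrix game. A player uses the same strategy against all opponents and receives the sum of the payoffs. The game is *pairwise zero-sum* if each of these bimatrix games is zero-sum.

A *fully polynomial-time approximation scheme* (FPTAS) for a maximization problem returns a solution of value at least $1-\varepsilon$ times the optimum, in time polynomial in the input size and in $1/\varepsilon$.

**Notation** Let $G=(V,E)$ be a directed graph with commodities $\mathcal C=\{(s_k,d_k,x_k):k\in\mathcal K\}$, where $x_k>0$ users travel from $s_k$ to $d_k$. We write $F(\mathcal C)$ for the set of flows $\mathbf p=\sum_k x_k\mathbf p^k$ in which each $\mathbf p^k$ is a nonnegative $(s_k,d_k)$-flow of value one.

## 3 Spot-Checking Games

We recall the model of [1]. Besides $G$ and $\mathcal C$, an SC game has the following data:

- a triple $(w_e,\sigma_e,\beta_e)$ for each arc, consisting of a user's cost $w_e\ge0$, the expected fine $\sigma_e\ge 0$ if the arc is controlled, and the inspector's reward $\beta_e$ per user;
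- a polytope $\mathcal Q\subseteq[0,1]^E$ of inspection strategies, where $q_e$ is the probability that $e$ is controlled;
- the weight $\alpha\in[0,1]$ of fines in the inspector's payoff.

**Payoffs** For $\mathbf p\in F(\mathcal C)$ and $\mathbf q\in\mathcal Q$, the users' total loss and the inspector's payoff are

$$
\Lambda(\mathbf p,\mathbf q)=\sum_{e\in E}p_e(w_e+\sigma_eq_e),\qquad
I(\mathbf p,\mathbf q)=\sum_{e\in E}p_e(\beta_e+\alpha\sigma_eq_e).
$$

Every user seeks a shortest path for the weights $w_e+\sigma_eq_e$. Since users do not interact, their best responses form the set $BR(\mathbf q)$ of minimizers of $\Lambda(\cdot,\mathbf q)$ over $F(\mathcal C)$.

**Equilibria** A *Stackelberg strategy* is a maximizer over $\mathcal Q$ of

$$
H(\mathbf q):=\max_{\mathbf p\in BR(\mathbf q)}I(\mathbf p,\mathbf q).
$$

Thus ties are broken in favour of the inspector, as in a strong Stackelberg equilibrium. A pair $(\mathbf p^*,\mathbf q^*)$ is a *Nash equilibrium* if $\mathbf p^*\in BR(\mathbf q^*)$ and $I(\mathbf p^*,\mathbf q^*)\ge I(\mathbf p^*,\mathbf q)$ for all $\mathbf q\in\mathcal Q$. We then call $\mathbf q^*$ a *Nash strategy*.

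## 4 Hardness and the Price of Spite

### 4.1 Hardness of computing a Stackelberg strategy

The following statement is [1, Theorem 6.1], with NP-hardness replaced by strong NP-hardness.

**Theorem 4.1.** *Computing a Stackelberg strategy of an SC game is strongly NP-hard, even if $\alpha=1$, every commodity has exactly two routes, and $\mathcal Q=\{\mathbf q\ge\mathbf 0:\sum_{e\in E}q_e=1\}$.*

*Proof.* Let $\Gamma$, $N$ and $B$ be as in Section 2. The vertices of $G$ are the nodes of $N$, a destination $d$, and a source $s_{ij}$ for each ordered pair $(i,j)$ of adjacent nodes. One user travels from each $s_{ij}$ to $d$. The arcs and their weights $(w,\sigma,\beta)$ are

$$
s_{ij}\to i:\ (1,0,0),\qquad s_{ij}\to j:\ (2,0,2),\qquad i\to d:\ (0,B,0).
$$

Let $z_i:=Bq_{(i,d)}$ be the expected fine on $i\to d$. Unused probability can be placed on the other arcs, so $\mathbf z$ ranges over all nonnegative vectors with $\sum_i z_i\le B$.

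User $(i,j)$ has two routes: through $i$ at cost $1+z_i$, and through $j$ at cost $2+z_j$. In a tie the inspector prefers the second, so he collects

$$
r_{ij}=\begin{cases}z_i&\text{if } z_i<1+z_j,\\ 2+z_j&\text{if } z_i\ge 1+z_j.\end{cases}\tag{1}
$$

In the second case $2+z_j\le 2+2z_j\le 2z_i$. Hence $r_{ij}\le 2z_i$ in both cases, with equality if and only if $z_i=0$ or $(z_i,z_j)=(1,0)$. Since $\Gamma$ is cubic,

$$
H(\mathbf q)=\sum_{(i,j)}r_{ij}\ \le\ 6\sum_{i\in N}z_i\ \le\ 6B,
$$

and $H(\mathbf q)=6B$ if and only if $\mathbf z$ is the incidence vector of an independent set of size $B$. A Stackelberg strategy therefore exhibits such a set whenever one exists. The construction is polynomial, and all arc weights lie in $\{0,1,2,B\}$. $\square$

The consequence for polymatrix games [1, Corollary 6.2] follows by the dummy-player construction of [1], which we spell out.

**Corollary 4.2.** *Computing a strong Stackelberg equilibrium of a pairwise zero-sum polymatrix game is strongly NP-hard.*

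*Proof.* In the game above, let the inspector choose an arc $e$, let each user choose one of his two routes, and add a player with a single strategy. A user on route $R$ transfers $\sum_{a\in R}\beta_a$ to the inspector, plus $\sigma_e$ if $e\in R$. He transfers $\sum_{a\in R}(w_a-\beta_a)$ to the added player. These transfers define a pairwise zero-sum polymatrix game of polynomial size, with polynomially bounded integer entries. The inspector and the users have the same expected payoffs as in the SC game. $\square$

*Remark 4.3.* The same argument gives ordinary NP-hardness on the networks used in [1], which consist of disjoint pairs of parallel arcs. Take an instance $a_1,\dots,a_n,B$ of SUBSET SUM, the NP-complete problem of deciding whether some of the positive integers $a_k$ add up to $B$ [5]. Give user $k$ a pay arc $(2a_k,0,2a_k)$ and an evasion arc $(a_k,B,0)$, and let $z_k$ be the expected fine on the latter. The inspector collects $z_k$ if $z_k<a_k$, and $2a_k$ otherwise. This is at most $2z_k$, with equality if and only if $z_k\in\{0,a_k\}$. As $\mathbf z$ ranges over the nonnegative vectors with $\sum_kz_k\le B$, the payoff $2B$ is attainable exactly for yes-instances.

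### 4.2 The price of spite for a distance-based toll

**Definition 4.4** ([1]). For an SC game with nonnegative rewards, the *price of spite* is

$$
PoS:=\frac{\max_{\mathbf q\in\mathcal Q}H(\mathbf q)}{\min\{H(\mathbf q^*):\mathbf q^*\text{ is a Nash strategy}\}}.
$$

The hypotheses of [1, Theorem 6.7] involve arc lengths $l_e\ge0$ and three positive rates per unit of length: a basic cost $b$, a fare $f$ and an expected fine $u$. Let $\ell_k$ be the length of a shortest $(s_k,d_k)$-path.

- **(A1)** The arcs are partitioned into pay arcs, evasion arcs and dummy arcs, such that
$$
\begin{cases}
w_e=(b+f)l_e,\quad \beta_e=fl_e,\quad \sigma_e=0&\text{on pay arcs},\\
w_e\ge bl_e,\quad \beta_e=0,\quad \sigma_e>0&\text{on evasion arcs},\\
w_e\ge0,\quad \beta_e=\sigma_e=l_e=0&\text{on dummy arcs}.
\end{cases}
$$
- **(A2)** Each commodity $k$ has a route $R_k$ without evasion arcs such that $\sum_{e\in R_k}w_e=(b+f)\ell_k$.
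- **(A3)** The set $\mathcal Q$ contains the *uniform control* $\mathbf q^U$, given by $q^U_e=ul_e/\sigma_e$ on evasion arcs and $q_e^U=0$ elsewhere.

Write $L(\mathbf p):=\sum_ep_el_e$ and $\mathfrak L:=\sum_kx_k\ell_k$. Every $\mathbf p\in F(\mathcal C)$ satisfies $L(\mathbf p)\ge\mathfrak L$, by decomposition into paths and cycles. Let $\mathbf p^{\rm pay}$ be the flow that sends each commodity $k$ along $R_k$.

**Theorem 4.5** ([1, Theorem 6.7]). *Assume (A1)–(A3). Then $H(\mathbf q)\le f\mathfrak L$ for every $\mathbf q\in\mathcal Q$, and $H(\mathbf q^*)\ge\min(f,\alpha u)\mathfrak L$ for every Nash strategy $\mathbf q^*$. Consequently, whenever the price of spite is defined,*

$$
PoS\le\max\Big(1,\frac f{\alpha u}\Big),
$$

*where the bound is read as $+\infty$ for $\alpha=0$.*

*Proof.* Let $\mathbf p\in BR(\mathbf q)$. We have $\beta_e\le w_e-bl_e$ on every arc and $\alpha\le 1$, and the users could deviate to $\mathbf p^{\rm pay}$. Hence

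$$
I(\mathbf p,\mathbf q)\ \le\ \Lambda(\mathbf p,\mathbf q)-bL(\mathbf p)\ \le\ \Lambda(\mathbf p^{\rm pay},\mathbf q)-b\mathfrak L\ =\ f\mathfrak L .
$$

At a Nash equilibrium $(\mathbf p^*,\mathbf q^*)$, the inspector could deviate to $\mathbf q^U$, which earns $f$ or $\alpha u$ on each unit of length travelled. Hence

$$
H(\mathbf q^*)\ \ge\ I(\mathbf p^*,\mathbf q^*)\ \ge\ I(\mathbf p^*,\mathbf q^U)\ \ge\ \min(f,\alpha u)\,\mathfrak L .
$$

If $\mathfrak L>0$, division gives the bound. If $\mathfrak L=0$, then $H\equiv0$ and the ratio is undefined. $\square$

## 5 Conclusion and Perspectives

The hardness theorem of [1] follows from the equality case of $r_{ij}\le2z_i$. The bound on the price of spite under (A1)–(A3) follows from the deviations $\mathbf p^{\rm pay}$ and $\mathbf q^U$.

The first proof also shows that the difficulty does not depend on large numbers. It persists with small weights, once users share inspected arcs. We have not determined the best approximation ratio achievable in polynomial time for $\alpha=1$ and two routes per commodity.

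## A No FPTAS unless P = NP

The authors of [1] suggested that an FPTAS might exist for $\alpha=1$, and more generally for pairwise zero-sum polymatrix games. The instances of Section 4.1 exclude this.

**Proposition A.1.** *Unless P = NP, there is no FPTAS for maximizing $H$ under the restrictions of Theorem 4.1, nor for maximizing the leader's strong Stackelberg payoff in pairwise zero-sum polymatrix games with nonnegative leader payoffs.*

*Proof.* Consider the game built for Theorem 4.1. We claim that $H(\mathbf q)>6B-1$ already forces an independent set of size $B$.

Let $P$ be the set of users $(i,j)$ with $z_i\ge1+z_j$, and let $S:=\{i:z_i\ge1\}$. By (1), $r_{ij}\le z_i+1$ on $P$ and $r_{ij}=z_i$ elsewhere. Thus $6B-1<H(\mathbf q)\le3B+|P|$. Every $(i,j)\in P$ has $i\in S$, so

$$
3B\le|P|\le3|S|\le3\sum_iz_i\le3B .
$$

It follows that $|S|=B$, that $\mathbf z$ is the incidence vector of $S$, and that $P$ contains every user $(i,j)$ with $i\in S$. For such a user $z_j\le z_i-1=0$, so $S$ is independent.

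On a yes-instance, an FPTAS with $\varepsilon=1/(12B)$ would return a strategy with $H(\mathbf q)\ge6B-\frac12$. Since $H$ can be evaluated by (1), this would decide the instance in polynomial time. The polymatrix game of Corollary 4.2 has nonnegative leader payoffs and the same function $H$. $\square$

## B The worst-case price of spite

**Proposition B.1.** *Fix $b,f,u>0$ and $0<\alpha\le1$. Over all SC games with $\mathfrak L>0$ that satisfy (A1)–(A3) with these parameters,*

$$
\sup PoS=\begin{cases}1&\text{if } u\ge f,\\ f/(\alpha u)&\text{if } u<f.\end{cases}
$$

In particular, the bound of Theorem 4.5 is best possible except when $f\le u<f/\alpha$, where it can be replaced by $1$.

*Proof.* Suppose first that $u\ge f$, and let $(\mathbf p^*,\mathbf q^*)$ be a Nash equilibrium. The functions $I(\mathbf p^*,\cdot)$ and $\alpha\Lambda(\mathbf p^*,\cdot)$ differ by a constant, so $\mathbf q^*$ also maximizes $\Lambda(\mathbf p^*,\cdot)$. Under $\mathbf q^U$, every arc costs at least $(b+f)l_e$. Therefore

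$$
\Lambda(\mathbf p^*,\mathbf q^*)\ge\Lambda(\mathbf p^*,\mathbf q^U)\ge(b+f)\mathfrak L=\Lambda(\mathbf p^{\rm pay},\mathbf q^*).
$$

So $\mathbf p^{\rm pay}\in BR(\mathbf q^*)$, and $H(\mathbf q^*)\ge fL(\mathbf p^{\rm pay})\ge f\mathfrak L$. By Theorem 4.5, $PoS=1$.

Suppose now that $u<f$. Choose $0<\varepsilon<u/(f-u)$ and set $\sigma:=u(1+\varepsilon)$. Take two commodities on disjoint pairs of vertices, each joined by two parallel arcs:

| $k$ | $x_k$ | length of both arcs | pay arc | evasion arc |
|---|---|---|---|---|
| 1 | 1 | $1$ | $(b+f,\ 0,\ f)$ | $(b+f-u,\ \sigma,\ 0)$ |
| 2 | 2 | $\varepsilon$ | $((b+f)\varepsilon,\ 0,\ f\varepsilon)$ | $(b\varepsilon,\ \sigma,\ 0)$ |

Let $\mathcal Q$ be the probability simplex over the four arcs. The expected fines $(z_1,z_2)$ on the evasion arcs can be any nonnegative pair with sum at most $\sigma$. Assumptions (A1)–(A3) hold, and $\mathbf q^U$ corresponds to $(u,u\varepsilon)$. Under $\mathbf q^U$, paying is a best response for commodity 1, so $H(\mathbf q^U)\ge f$.

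Let $\mathbf q^*$ correspond to $z_1=u-(f-u)\varepsilon$ and $z_2=f\varepsilon$, which sum to $\sigma$. Then commodity 1 strictly prefers to evade, and commodity 2 is indifferent. Let $\mathbf p^*$ be the best response in which commodity 2 splits evenly. Both evasion arcs carry one unit of flow, so any strategy supported on them is a best response of the inspector. Thus $(\mathbf p^*,\mathbf q^*)$ is a Nash equilibrium, and $H(\mathbf q^*)=\alpha z_1+2f\varepsilon$. We obtain

$$
PoS\ge\frac{f}{\alpha u+2f\varepsilon}.
$$

As $\varepsilon\to0$, this tends to $f/(\alpha u)$, the upper bound of Theorem 4.5. $\square$
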